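# Description Length and the Price of Adaptive Contamination in Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex Lipschitz losses on the unit ball can be learned from $n$ samples with excess risk $O(1/\sqrt n)$ in every dimension $d$. If an $\eta$-fraction of the data distribution is corrupted before the sample is drawn, the risk grows by $O(\eta)$ and remains dimension-free. Much less is known when the adversary inspects the sample first. The general reductions from such adaptive adversaries to oblivious ones depend on the size of the data domain, and the known separations concern testing, support size estimation and specially built distribution classes.

We determine the minimax excess risk of stochastic convex optimization under adaptive contamination. Up to universal constants, it equals
$$\frac1{\sqrt n}+\eta+\min\Big\{\sqrt\eta,\ \Big(\frac{\eta^3d}{n}\Big)^{1/4}\Big\}.$$
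Adaptivity therefore turns a dimension-free sample complexity into one that is linear in the dimension. We also obtain the exact rates for smooth losses and for strongly convex objectives. The upper bounds control the number of nats that the adversary can write into the output, measured against a prior built from the clean data. They are attained by one draw from a Gibbs distribution on a random half of the sample. Regularized empirical risk minimization is polynomially suboptimal for every choice of its parameter.

## 1 Introduction

Training data may be altered by someone who has seen it. A basic question is how much this knowledge helps the attacker. We study it in stochastic convex optimization (SCO), a standard model of learning in which the optimal rate does not depend on the dimension, although uniform convergence does [1, 2].

**Oblivious and adaptive contamination.** An *oblivious* adversary replaces the data distribution by one within total variation distance $\eta$. An *adaptive* adversary sees the clean sample and replaces an $\eta$-fraction of it. The latter model is known as nasty noise or strong contamination [3, 4]. Blanc, Lange, Malik and Tan [5] asked whether the two adversaries have the same power. Blanc and Valiant [6] proved that they do on a finite domain $\mathcal Z$, after the sample size is increased from $n$ to $O(n^4\log^2|\mathcal Z|)$.

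**Known separations.** Three kinds of results limit this equivalence. **i.** Gaussian mean testing [7] and support size estimation [6] need polynomially more samples against adaptive adversaries. **ii.** The subsampling reduction must depend on $\log|\mathcal Z|$ [5, 6]. As noted in [6], this is a statement about one reduction and does not exhibit a hard task. **iii.** Lechner, Bie and Kamath [8] constructed a class of distributions on an infinite domain that is learnable under oblivious additive contamination but not under adaptive additive contamination. These results do not say whether, or by how much, adaptivity hurts in SCO.

**Robust convex optimization.** Work on robust SCO [9, 10, 11] has mostly assumed that the gradients have covariance at most $\sigma^2I$. The optimal rate is then $\sigma(\sqrt\eta+\sqrt{d/n})$ up to logarithms [11]. Neither term is caused by adaptivity: they come from gradients whose norm is much larger than $\sigma$. In the classical Lipschitz model, existing tools give two upper bounds. Stability of regularized empirical risk minimization (ERM) [12, 1] gives $O(n^{-1/2}+\sqrt\eta)$. The analysis of approximate ERMs in [13] gives $\tilde O(n^{-1/2}+\eta+d/n)$. To our knowledge, no lower bound beyond the oblivious rate $n^{-1/2}+\eta$ was known. When $d=n$ is large, this leaves a gap between $\eta$ and $\sqrt\eta$. We show that the answer there is $\eta^{3/4}$.

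**Contributions.** Our results are the following.

- We bound the excess risk of a Gibbs learner by the description length of its output given the output on clean data. Informally, the adversary's knowledge of the sample costs
$$\text{(displacement of the output)}\times\frac{\text{(description length of the displacement)}}{n}.$$
- We prove a matching lower bound for all learners. It uses an adversary that only inserts linear functions.
- We deduce the minimax rate for all $n$, $d$, $\eta$ and every smoothness level, with no logarithmic gaps. In high dimension, the attainable error is of order $\sqrt\eta$ for Lipschitz losses and $\eta^{2/3}$ for 1-smooth losses, against $\eta$ for oblivious contamination. We also determine the strongly convex rate.
- We show that regularized ERM does not attain the minimax rate (Appendix A).

**Notation.** The norm $\|\cdot\|$ is Euclidean, $\mathbb B$ is the unit ball of $\mathbb R^d$, and $[n]=\{1,\dots,n\}$. We write $P[\psi]=\int\psi\,dP$. The relative entropy is $D_{KL}$, and the 1-Wasserstein distance is $W_1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal positive constants. For a smoothness level $H\in(0,\infty]$ and $t>0$, put
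$$\varphi(t)=\min\{t,Ht^2\}.$$

**Problem setup.** Throughout, $n\ge2$, $d\ge1$ and $0<\eta\le1$. We identify a data point with its loss function. Let $\mathcal F_H$ be the set of convex 1-Lipschitz functions $f:\mathbb R^d\to\mathbb R$ with $f(0)=0$ and $H$-Lipschitz gradient. For $H=\infty$ no differentiability is required. A Borel distribution $\mu$ on $\mathcal F_H$ has population risk $\mathcal L(w)=\mathbb E_{f\sim\mu}f(w)$.

**Definition 1 (Adaptive adversary).** A sample $S=(f_1,\dots,f_n)\sim\mu^{\otimes n}$ is drawn. The adversary knows $\mu$, $S$ and the learning algorithm. It produces, possibly at random, a sequence $\tilde S\in\mathcal F_H^n$ that differs from $S$ in at most $\eta n$ positions. The learner receives $\tilde S$, may use fresh randomness, and outputs $\hat w$.

We consider two objectives. In the *convex problem*, $\hat w\in\mathbb B$, and
$$\mathcal R=\inf_{\text{learner}}\ \sup_{\mu,\ \text{adversary}}\ \Big(\mathbb E\,\mathcal L(\hat w)-\min_{\mathbb B}\mathcal L\Big).$$
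In the *strongly convex problem*, $\lambda>0$ is given, and the objective is $\mathcal L_\lambda(w)=\mathcal L(w)+\frac\lambda2\|w\|^2$ on $\mathbb R^d$. Its minimax excess risk is denoted $\mathcal R_\lambda$. The learner knows $n,d,\eta,H$. Other Lipschitz constants and radii follow by rescaling.

## 2 Excess risk bounds in terms of description length

Regularization limits how far the adversary can move the output. It does not limit how much the direction of that move reveals about the clean sample. A short move can still point at a region where every observed loss is small and the population risk is large. We therefore control both the length of the move and its information content.

### 2.1 The learner and its prior

Let $\mathcal W$ be $\mathbb B$ or $\mathbb R^d$, and fix $\lambda,\beta>0$. Put $m=\lfloor n/2\rfloor$. For a sequence $s=(s_1,\dots,s_n)$ of losses and a list $T$ of $m$ indices, define
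$$\hat{\mathcal L}_{s,T}(w)=\frac1m\sum_{i\in T}s_i(w)+\frac\lambda2\|w\|^2,\qquad G_{s,T}(dw)\propto e^{-\beta\hat{\mathcal L}_{s,T}(w)}\mathbb 1_{\mathcal W}(w)\,dw.$$

The learner draws two disjoint lists $T,T'$, each of $m$ distinct indices, uniformly at random. It outputs
$$\hat w\sim P:=G_{\tilde S,T}.$$
The list $T'$ is used only in the analysis. So is the *clean prior*
$$Q:=G_{S,T}.$$
The learner cannot compute $Q$. What matters is that $Q$ is independent of the clean points indexed by $T'$. These points can influence $P$ only through the adversary, and $D_{KL}(P\|Q)$ measures that influence.

The Gibbs distribution is the regularized exponential mechanism of Gopi, Lee and Liu [14], who also used its Wasserstein stability. It is log-concave, so approximate sampling takes polynomial time given evaluation access to the losses [15]. Priors built from part of the sample are a standard PAC-Bayesian device [16].

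### 2.2 The bound

**Theorem 1.** *Let $\kappa\ge1$ and $\beta=\kappa\lambda/(36\eta^2)$. For every $\mu$ on $\mathcal F_H$ and every adaptive adversary, $D_{KL}(P\|Q)\le\kappa/2$ surely, and*
$$\mathbb E\,\mathcal L_\lambda(\hat w)-\min_{\mathcal W}\mathcal L_\lambda\ \lesssim\ \frac{1/n+\eta^2}{\lambda}+\frac{\eta^2d}{\lambda\kappa}+\varphi\Big(\frac\eta\lambda\Big)\min\Big\{1,\ \frac\kappa n+\frac1\kappa\Big\}.$$

The proof is in Appendix C.2. The first term is the oblivious rate. The second is the loss from the noise needed to keep the description length below $\kappa$. The third is the overfitting that the adversary can induce. In it, $\varphi(\eta/\lambda)$ is the damage that a displacement of length $\eta/\lambda$ can do to one loss, and $\kappa/n$ is roughly the fraction of the population that can be damaged without the held-out points showing it. The term $1/\kappa$ never affects the optimized rate.

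**Relation to private randomness.** By convexity, the deterministic learner that outputs $\mathbb E[\hat w\mid\tilde S]$ obeys the same risk bound. The rates below therefore hold even if the learner can hide no random bits from the adversary.

## 3 Minimax rates under adaptive contamination

### 3.1 A lower bound for all learners

The hard instance has $J$ blocks of coordinates. In each block, the data reward one direction, and no observed loss penalizes it. In all blocks but one, the reward is real and the direction is safe. In the remaining block, the adversary has planted the reward on a direction that the population penalizes but the sample happens to miss. The blocks look exchangeable, so the learner must either give up the real rewards or follow the planted one.

Penalties that a sample misses were used in [1, 2] to defeat particular ERMs. Hiding such a penalty among real rewards makes it harmful to every learner.

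**Theorem 2.** *Let $J$ be an integer with $4\le J\le\min\{4/\eta,\ d/48\}$. Put $a=(J-1)^{-1/2}$ in the convex problem and $a=\eta/(8\lambda)$ in the strongly convex problem. In either problem, the minimax excess risk is at least a universal positive constant times*
$$\min\Big\{\eta Ja,\ \ \varphi(a)\min\Big\{1,\frac d{Jn}\Big\}\Big\}.$$

The proof is in Appendix C.3. Its adversary selects positions independently of the data and ignores what they held. In effect, it only adds points to a clean sample.

### 3.2 Convex losses

Optimizing the two preceding theorems gives the main result.

**Theorem 3 (Minimax rate of robust SCO).** *For all $n\ge2$, $d\ge1$, $\eta\in(0,1]$ and $H\in(0,\infty]$,*
$$\mathcal R\asymp\frac1{\sqrt n}+\eta+\Gamma,\qquad\Gamma:=\min\Big\{\eta^{1/2},\ \Big(\frac{\eta^3d}n\Big)^{1/4},\ (H\eta^2)^{1/3},\ \Big(\frac{H\eta^4d}n\Big)^{1/5}\Big\}.$$

The proof is in Appendix C.4.

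**Relation to oblivious contamination.** The oblivious rate is $n^{-1/2}+\eta$ (Proposition 1), so $\Gamma$ is the price of adaptivity. It is at most $\eta$ when $d\le\eta n$.

Let $H=\infty$, and consider a target error $\epsilon$ with $C\eta\le\epsilon\le\sqrt\eta/C$ for a large constant $C$. The sample complexity is
$$\Theta\Big(\frac1{\epsilon^2}\Big)\ \text{ for oblivious adversaries},\qquad\Theta\Big(\frac1{\epsilon^2}+\frac{\eta^3d}{\epsilon^4}\Big)\ \text{ for adaptive adversaries}.$$
For fixed $\eta$ and $\epsilon$, the ratio is unbounded. Hence no reduction from adaptive to oblivious contamination can have an overhead independent of the domain, even for SCO. With $H=1$, an unbounded gap persists for $C\eta\le\epsilon\le\eta^{2/3}/C$.

**Relation to stability and ERM.** For $H=\infty$ and $\eta\ge n^{-1/2}$, the bound obtained from [13] is optimal up to logarithms when $d\le\eta n$. The stability bound is optimal when $d\ge n/\eta$. Between these two dimensions, Theorem 3 improves on both.

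### 3.3 Strongly convex objectives

**Theorem 4.** *For the same range of parameters and every $\lambda>0$,*
$$\mathcal R_\lambda\asymp\frac{1/n+\eta^2}\lambda+\Gamma_\lambda,\qquad\Gamma_\lambda:=\min\Big\{\varphi(\eta/\lambda),\ \sqrt{\frac{\varphi(\eta/\lambda)\,\eta^2d}{\lambda n}}\Big\}.$$
*In particular, for $H=\infty$,*
$$\mathcal R_\lambda\asymp\frac1\lambda\Big(\frac1n+\eta^2+\min\Big\{\eta,\sqrt{\eta^3d/n}\Big\}\Big).$$

The proof is in Appendix C.5. In high dimension, adaptivity multiplies the oblivious contamination error $\eta^2/\lambda$ by a factor of order $1+\min\{H/\lambda,1/\eta\}$. This is the condition number, capped at $1/\eta$.

# Appendices

- Appendix A states the oblivious rates and the lower bound for regularized ERM.
- Appendix B concludes and lists remaining questions.
- Appendix C contains all proofs.

## A Additional theoretical results

The first result is standard and is included for comparison.

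**Proposition 1.** *Against oblivious adversaries, the minimax excess risk is of order $n^{-1/2}+\eta$ in the convex problem and $(1/n+\eta^2)/\lambda$ in the strongly convex problem. The same quantities are lower bounds, up to constants, against adaptive adversaries.*

The second shows that tuning the regularization cannot replace the Gibbs distribution.

**Proposition 2.** *Let $H=\infty$, $\eta\ge1/n$ and $d\ge48\eta n$. For every $\lambda>0$, the minimizer over $\mathbb B$ of $\frac1n\sum_i\tilde f_i(w)+\frac\lambda2\|w\|^2$ has worst-case expected excess risk $\gtrsim\sqrt{\eta\min\{1,d/n\}}$ in the convex problem.*

For $d=n\ge\eta^{-2}$ and small $\eta$, regularized ERM thus has risk of order at least $\eta^{1/2}$, while the minimax risk is of order $\eta^{3/4}$. The two propositions are proved in Appendices C.6 and C.7.

## B Conclusion and future directions

We have determined what an adversary gains from seeing the sample in Euclidean SCO. The gain depends on the distance by which it can move the output and on the information that this move can carry. Several questions remain.

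- Our bounds hold in expectation. The optimal dependence on a confidence parameter is not determined here.
- The rates for non-Euclidean domains, such as the simplex, may differ.
- It would be useful to attain Theorem 3 with a nearly linear number of gradient evaluations.

## C Proofs

### C.1 General proof techniques

The upper bound has two stages. First, the random split shows that $P$ performs well on the held-out part of the corrupted sample, however that sample was produced. Second, a change of measure from $P$ to $Q$ passes from the clean held-out points to the population. For the second stage, we subtract a tangent plane from each loss to make it nonnegative, as in [13]. We then clip it at the scale of the adversary's displacement and apply a multiplicative PAC-Bayes inequality of the type in [17].

We use three standard inequalities [18]. Let $\nu\propto e^{-U}$ on a closed convex set with nonempty interior, where $U$ is $\alpha$-strongly convex.

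- *Logarithmic Sobolev:* $D_{KL}(\nu'\|\nu)\le\frac1{2\alpha}\nu'\big[\|\nabla\log(d\nu'/d\nu)\|^2\big]$.
- *Transportation:* $W_1(\nu',\nu)^2\le\frac2\alpha D_{KL}(\nu'\|\nu)$.
- *Poincaré:* $\operatorname{Var}_\nu(u)\le K^2/\alpha$ for every $K$-Lipschitz $u$.

In particular, if $\log(d\nu'/d\nu)$ is $M$-Lipschitz, then
$$D_{KL}(\nu'\|\nu)\le\frac{M^2}{2\alpha},\qquad W_1(\nu',\nu)\le\frac M\alpha.\tag{1}$$
Every $G_{s,T}$ satisfies these inequalities with $\alpha=\beta\lambda$.

**Lemma 1.** *For every fixed $s\in\mathcal F_\infty^n$ and $u\in\mathcal W$,*
$$\mathbb E_{T,T'}\Big[G_{s,T}[\hat{\mathcal L}_{s,T'}]-\hat{\mathcal L}_{s,T'}(u)\Big]\le\frac d\beta+\frac2{\lambda m}.$$

*Proof.* We first recall the usual optimization bound for Gibbs distributions [19, 14]. Let $w_0$ minimize $U=\hat{\mathcal L}_{s,T}$ on $\mathcal W$, and let $Z(\beta)=\int_{\mathcal W}e^{-\beta(U(w)-U(w_0))}dw$. Substituting $w=w_0+v/\beta$ gives
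$$\beta^dZ(\beta)=\int_{\beta(\mathcal W-w_0)}e^{-\beta(U(w_0+v/\beta)-U(w_0))}\,dv.$$
By convexity, both the domain and the integrand are nondecreasing in $\beta$. Differentiating the logarithm yields
$$G_{s,T}[\hat{\mathcal L}_{s,T}]-\hat{\mathcal L}_{s,T}(u)\le G_{s,T}[U]-U(w_0)\le d/\beta.\tag{2}$$

Let $i$ and $i'$ be the first entries of $T$ and $T'$. Let $T^\circ$ be $T$ with $i$ replaced by $i'$. Exchanging $i$ and $i'$ preserves the law of $(T,T')$, so
$$\mathbb E\,G_{s,T}[s_{i'}]=\mathbb E\,G_{s,T^\circ}[s_i].$$
The log-density ratio of $G_{s,T^\circ}$ and $G_{s,T}$ is $(2\beta/m)$-Lipschitz. By (1), the right-hand side is at most $\mathbb E\,G_{s,T}[s_i]+2/(\lambda m)$. By symmetry within each list,
$$\mathbb E\,G_{s,T}[\hat{\mathcal L}_{s,T'}]\le\mathbb E\,G_{s,T}[\hat{\mathcal L}_{s,T}]+\frac2{\lambda m}.$$
Finally, $\mathbb E\hat{\mathcal L}_{s,T'}(u)=\mathbb E\hat{\mathcal L}_{s,T}(u)$. Combining these facts with (2) proves the lemma. ∎

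### C.2 Proof of Theorem 1

Put $r=6\eta/\lambda$ and $\alpha=\beta\lambda$, so that $\alpha r^2=\kappa$. Since $n/m\le3$, the corrupted and clean empirical objectives on any list of $m$ distinct indices differ by a $6\eta$-Lipschitz function. Applying (1) with $M=6\eta\beta$ gives
$$D_{KL}(P\|Q)\le\kappa/2,\qquad W_1(P,Q)\le r.\tag{3}$$
Write
$$A=\frac d\beta+\frac{1/n+\eta^2}\lambda.$$

**Step 1: a nonnegative decomposition.** Let $w^*$ minimize $\mathcal L_\lambda$ on $\mathcal W$. There is $g\in\partial\mathcal L(w^*)$ with $\langle g+\lambda w^*,w-w^*\rangle\ge0$ for all $w\in\mathcal W$. Every subgradient of $\mathcal L$ is the expectation of a measurable selection of subgradients of the losses [20]. So $g=\mathbb E_fg_f$ with $g_f\in\partial f(w^*)$ and $\|g_f\|\le1$. Define
$$b_f(w)=f(w)-f(w^*)-\langle g_f,w-w^*\rangle,$$
$$\ell(w)=\langle g+\lambda w^*,w-w^*\rangle+\frac\lambda2\|w-w^*\|^2.$$
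Each $b_f$ is nonnegative and 2-Lipschitz on $\mathbb R^d$. On $\mathcal W$ we have $\ell(w)\ge\frac\lambda2\|w-w^*\|^2$. The excess risk is
$$\Delta(w):=\mathcal L_\lambda(w)-\mathcal L_\lambda(w^*)=\mathbb E_fb_f(w)+\ell(w).$$

The clean points indexed by $T'$ are independent of $Q$. Lemma 1 with $s=S$ and $u=w^*$ therefore gives
$$\mathbb E\,Q[\Delta]\lesssim A.\tag{4}$$

**Step 2: the clean held-out points.** Let
$$D(w)=\frac1m\sum_{i\in T'}b_{f_i}(w)+\ell(w),\qquad\xi=\Big\|\frac1m\sum_{i\in T'}g_{f_i}-g\Big\|+6\eta.$$
Then $\mathbb E\xi^2\le2/m+72\eta^2$. For every $w\in\mathcal W$,
$$\hat{\mathcal L}_{\tilde S,T'}(w)-\hat{\mathcal L}_{\tilde S,T'}(w^*)\ \ge\ D(w)-\xi\|w-w^*\|\ \ge\ \frac{D(w)}2-\frac{\xi^2}\lambda.$$
The last step uses $\xi t\le\lambda t^2/4+\xi^2/\lambda$. The lists are independent of $\tilde S$, so Lemma 1 applies with $s=\tilde S$. Integrating against $P$ and taking expectations, we obtain
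$$\mathbb E\,P[D]\lesssim A.\tag{5}$$

**Step 3: clipping.** Choose an exponent $\gamma$ and a constant $K$ as follows.

- If $r\le Hr^2$, let $\gamma=1$ and $K=2$.
- Otherwise, let $\gamma=2$ and $K=\sqrt{H/2}$.

In both cases $u_f:=b_f^{1/\gamma}$ is $K$-Lipschitz. For $\gamma=2$, this follows from $\|\nabla b_f\|^2\le2Hb_f$, which holds for every nonnegative $H$-smooth function on $\mathbb R^d$ [21]. Define
$$e_f(w)=\Big(\min\big\{(u_f(w)-Q[u_f])_+,\ 2Kr\big\}\Big)^\gamma.$$
This function depends on the sample only through $Q$. It satisfies
$$0\le e_f\le b_f,\qquad e_f\le R:=4\varphi(r).$$

By (3), $P[u_f]\le Q[u_f]+Kr$. Hence, pointwise,
$$u_f\le Q[u_f]+e_f^{1/\gamma}+\big(u_f-P[u_f]-Kr\big)_+.\tag{6}$$
The Poincaré inequality for $P$ gives $\operatorname{Var}_P(u_f)\le K^2/\alpha=(Kr)^2/\kappa$. For $t>0$ and $\gamma\in\{1,2\}$ we have $(x-t)_+^\gamma\le t^{\gamma-2}x^2$. Therefore
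$$P\big[(u_f-P[u_f]-Kr)_+^\gamma\big]\le\frac{(Kr)^\gamma}\kappa\le\frac{2\varphi(r)}\kappa.$$
Raise (6) to the power $\gamma$, integrate against $P$, and use $Q[u_f]^\gamma\le Q[b_f]$. This yields, for $\mu$-almost every $f$,
$$P[b_f]\le3\Big(Q[b_f]+P[e_f]+\frac{2\varphi(r)}\kappa\Big).\tag{7}$$

**Step 4: change of measure.** Condition on $T$, $T'$ and the clean points indexed by $T$. Then $Q$ and the map $f\mapsto e_f$ are fixed, and the clean points indexed by $T'$ are i.i.d. from $\mu$. Put $\bar e(w)=\mathbb E_fe_f(w)$ and
$$X(w)=\frac1R\Big(\frac m2\bar e(w)-\sum_{i\in T'}e_{f_i}(w)\Big).$$
Since $\exp(-x)\le1-x/2$ on $[0,1]$, we have $\mathbb E\exp X(w)\le1$ for each fixed $w$.

The Donsker–Varadhan inequality gives
$$P[X]\le D_{KL}(P\|Q)+\log Q[\exp X].$$
This holds for every realization, however $P$ depends on the held-out points. By (3) and Jensen's inequality, $\mathbb E\,P[X]\le\kappa/2$. Removing the conditioning and using $e_f\le b_f$ and $e_f\le R$, we get
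$$\mathbb E\,P[\bar e]\le\min\Big\{R,\ 2\,\mathbb E\,P[D]+\frac{R\kappa}m\Big\}.\tag{8}$$

**Step 5: conclusion.** Average (7) over $f\sim\mu$ and use $0\le\ell\le D$:
$$\mathbb E\,P[\Delta]\le3\,\mathbb E\,Q[\Delta]+3\,\mathbb E\,P[\bar e]+\frac{6\varphi(r)}\kappa+\mathbb E\,P[D].$$
By (4), (5), (8) and $\kappa\ge1$, the right-hand side is at most a constant times
$$A+\varphi(r)\min\{1,\ \kappa/n+1/\kappa\}.$$
Since $d/\beta=36\eta^2d/(\lambda\kappa)$ and $\varphi(r)\le36\varphi(\eta/\lambda)$, the theorem follows. ∎

### C.3 Proof of Theorem 2

**Step 1: the losses.** Let $q=\lfloor d/J\rfloor\ge48$. Write $w_1,\dots,w_J\in\mathbb R^q$ for the first $J$ blocks of $q$ coordinates of $w$.

There is a set $V$ of unit vectors in $\mathbb R^q$ with $|V|\ge e^{q/8}$ and pairwise inner products at most $1/2$. Indeed, select points of $\{\pm q^{-1/2}\}^q$ greedily. By Hoeffding's inequality, each selection excludes at most an $e^{-q/8}$ fraction of that cube. Put
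$$\tau=\frac\eta8,\qquad p=\min\Big\{\frac12,\frac q{32n}\Big\}\ \ge\ \frac1{64}\min\Big\{1,\frac d{Jn}\Big\}.$$
Then
$$|V|(1-p)^n\ge e^{q/8-2pn}\ge e^{q/16}\ge16.\tag{9}$$

Let $h$ be the Huber function: $h(t)=Ht^2/2$ for $0\le t\le1/H$, and $h(t)=t-1/(2H)$ for $t>1/H$. For $H=\infty$, let $h(t)=t$. In all cases $h\ge\varphi/2$. We use two kinds of losses.

- For $(j,v)\in[J]\times V$, the *reward* is $w\mapsto-\langle w_j,v\rangle$.
- For $E\subseteq[J]\times V$, the *penalty* is $w\mapsto h(\operatorname{dist}(w,C_E))$, where
$$C_E=\{w\in\mathbb R^d:\langle w_j,v\rangle\le a/2\ \text{ for all }(j,v)\in E\}.$$

A penalty is the distance to a closed convex set containing $0$, or the Moreau envelope of that distance. Both kinds of losses therefore belong to $\mathcal F_H$. We let the learner see the set $E$ of each penalty, which can only help it.

**Step 2: the distribution.** Draw $k$ uniformly from $[J]$. For $j\ne k$, draw $v_j$ uniformly and independently from $V$. The distribution $\mu$ gives probability $\tau$ to each reward $(j,v_j)$ with $j\ne k$. With the remaining probability, which is at least $1/2$, it produces a penalty. The set $E$ of this penalty omits the pairs $(j,v_j)$, $j\ne k$, and contains every other pair independently with probability $p$.

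Let $w^\circ$ have blocks $av_j$ for $j\ne k$ and zeros elsewhere. All penalties in the support of $\mu$ vanish at $w^\circ$. The rewards contribute $-(\tau/a)\langle w,w^\circ\rangle$ to $\mathcal L(w)$.

In the convex problem, $\|w^\circ\|=1$, and $1-\langle w,w^\circ\rangle\ge\frac12\|w-w^\circ\|^2$ on $\mathbb B$. In the strongly convex problem, $\tau/a=\lambda$, and we complete the square. In both problems $w^\circ$ is optimal, and for every $v\in V$ the excess risk of $w$ is at least
$$\frac\tau{2a}\sum_{j\ne k}\big(\langle w_j,v_j\rangle-a\big)^2+\frac p2\,h\Big(\big(\langle w_k,v\rangle-a/2\big)_+\Big).\tag{10}$$

**Step 3: the adversary.** Mark each position independently with probability $\tau/(1+\tau)$. Call $v\in V$ *missed* if no unmarked penalty contains $(k,v)$. Choose $v_k$ uniformly among the missed vectors, and put the reward $(k,v_k)$ in every marked position.

If no vector is missed, or if more than $\eta n$ positions are marked, declare failure and leave the sample unchanged. By Markov's inequality, the second event has probability at most $1/8$.

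**Step 4: a symmetric reference experiment.** In the reference experiment, draw $k$ and all of $v_1,\dots,v_J$ independently and uniformly. Then draw $n$ independent losses. Each is the reward $(j,v_j)$ with probability $\tau/(1+\tau)$, for every $j\in[J]$. Otherwise it is a penalty that omits all $J$ pairs $(j,v_j)$ and contains each other pair independently with probability $p$. Here $k$ is independent of the vectors and of the sample.

We compare the two joint laws of $(k,v_1,\dots,v_J,\tilde S)$, ignoring the budget at first. The following have the same joint law in both experiments:

- the index $k$ and the vectors $v_j$ for $j\ne k$;
- the type of each position, that is, a penalty or a reward in a given block;
- the penalty sets outside block $k$.

Condition on these, and let $t\le n$ be the number of penalties. Let $\omega$ be the list of their sets in block $k$. Let $\nu$ be the law of $\omega$ when all pairs are included independently with probability $p$. Under $\nu$, the number $N(\omega)$ of missed vectors is binomial, with mean $\bar N=|V|(1-p)^t\ge16$ by (9).

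For a missed vector $v$, the outcome $(\omega,v_k=v)$ has probability $\nu(\omega)/N(\omega)$ in the real experiment and $\nu(\omega)/\bar N$ in the reference experiment. Treating $N=0$ as a separate failure outcome, the total variation distance is
$$\frac12\,\mathbb E_\nu\Big|\frac N{\bar N}-1\Big|\le\frac1{2\sqrt{\bar N}}\le\frac18.$$
With the budget restored, the two joint laws are within $1/4$ in total variation.

**Step 5: the learner's error.** Put $x_j=\langle\hat w_j,v_j\rangle$. Let $\mathcal E$ be the event that there is no failure and at least one of the following holds:

- $x_k\ge3a/4$;
- more than $J/2$ indices $j$ have $x_j<3a/4$.

In the reference experiment, $k$ is uniform and independent of $(x_j)_{j\in[J]}$. If the second alternative fails, the first holds with conditional probability at least $1/2$. So $\mathcal E$ has probability at least $1/2$ there, and at least $1/4$ in the real experiment.

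Apply (10) with $v=v_k$. Under the first alternative, the excess risk is at least $\frac p2h(a/4)\ge p\varphi(a)/64$. Under the second, at least $J/2-1\ge J/4$ of those indices differ from $k$, so it is at least $\tau Ja/128$. The expected excess risk, averaged over the random choice of $\mu$, is therefore at least
$$\frac14\min\Big\{\frac{\tau Ja}{128},\ \frac{p\,\varphi(a)}{64}\Big\}.$$
Some choice of $\mu$ attains this average. ∎

### C.4 Proof of Theorem 3

**Upper bound.** We first optimize $\kappa$ in Theorem 1. Write $\varphi_0=\varphi(\eta/\lambda)$. The choice $\kappa=d$ bounds the regularized excess risk by a constant times $(1/n+\eta^2)/\lambda+\varphi_0$. The choice
$$\kappa=\sqrt n+\sqrt{\frac{n\eta^2d}{\lambda\varphi_0}}$$
bounds it by a constant times
$$\frac{1/n+\eta^2}\lambda+\sqrt{\frac{\varphi_0\eta^2d}{\lambda n}}+\frac{\varphi_0}{\sqrt n}.$$
The last term is at most $\eta/(\lambda\sqrt n)\le(1/n+\eta^2)/\lambda$. The better of the two choices thus gives
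$$\mathbb E\,\mathcal L_\lambda(\hat w)-\min_{\mathcal W}\mathcal L_\lambda\lesssim\frac{1/n+\eta^2}\lambda+\Gamma_\lambda.\tag{11}$$

Now take $\mathcal W=\mathbb B$ and $\lambda=n^{-1/2}+\eta+\Gamma$. The first term of (11) is at most $\lambda$. Expanding the definition of $\Gamma_\lambda$ gives
$$\frac{\Gamma_\lambda}\lambda=\min\Big\{\frac\eta{\lambda^2},\ \sqrt{\frac{\eta^3d}{n\lambda^4}},\ \frac{H\eta^2}{\lambda^3},\ \sqrt{\frac{H\eta^4d}{n\lambda^5}}\Big\},$$
which is at most $1$ because $\lambda\ge\Gamma$. Removing the regularizer costs at most $\lambda/2$. Hence $\mathcal R\lesssim\lambda$.

**Lower bound.** By Proposition 1, we may assume $\Gamma\ge10(\eta+n^{-1/2})$. Let $J=\lceil\Gamma^2/\eta^2\rceil$. Since $\Gamma^2\le\eta$, we have $100\le J\le2\Gamma^2/\eta^2\le2/\eta$. Since $\Gamma^4\le\eta^3d/n$,
$$d\ge\frac{\Gamma^2}{\eta^2}\cdot\frac{n\Gamma^2}\eta\ge50J.$$
Theorem 2 therefore applies, with $a\ge\eta/\Gamma$. We have $\eta Ja\ge\Gamma$, and
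$$\varphi(a)\min\Big\{1,\frac d{Jn}\Big\}\ge\frac12\min\Big\{\frac\eta\Gamma,\ \frac{H\eta^2}{\Gamma^2}\Big\}\min\Big\{1,\ \frac{\eta^2d}{n\Gamma^2}\Big\}\ge\frac\Gamma2.$$
In the last step, each of the four products is at least $\Gamma$, by the corresponding term in the definition of $\Gamma$. Hence $\mathcal R\gtrsim\Gamma$. ∎

### C.5 Proof of Theorem 4

The upper bound is (11) with $\mathcal W=\mathbb R^d$.

For the lower bound, Proposition 1 lets us assume $\Gamma_\lambda\ge100(1/n+\eta^2)/\lambda$. Let $J=\lceil\lambda\Gamma_\lambda/\eta^2\rceil$. Since $\Gamma_\lambda\le\varphi_0\le\eta/\lambda$, we have $100\le J\le2\lambda\Gamma_\lambda/\eta^2\le2/\eta$. Moreover,
$$d\ge\frac{\lambda n\Gamma_\lambda^2}{\varphi_0\eta^2}\ge\frac{\lambda\Gamma_\lambda}{\eta^2}\cdot\frac{\lambda n\Gamma_\lambda}\eta\ge50J.$$
Apply Theorem 2 with $a=\eta/(8\lambda)$. Then $\eta Ja\ge\Gamma_\lambda/8$ and $\varphi(a)\ge\varphi_0/64$. Also $\varphi_0\ge\Gamma_\lambda$ and
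$$\frac{\varphi_0d}{Jn}\ge\frac{\varphi_0\eta^2d}{2\lambda n\Gamma_\lambda}\ge\frac{\Gamma_\lambda}2.$$
Hence $\mathcal R_\lambda\gtrsim\Gamma_\lambda$. ∎

### C.6 Proof of Proposition 1

**Upper bounds.** Let the sample be i.i.d. from a distribution $\mu'$ on $\mathcal F_H$ within total variation distance $\eta$ of $\mu$. By Lemma 1 with $\beta=d\lambda n$, the Gibbs learner has regularized excess risk $O(1/(\lambda n))$ under $\mu'$. The two population risks differ by a $2\eta$-Lipschitz function. With $\Delta$ and $w^*$ as in Appendix C.2,
$$\mathbb E\Delta(\hat w)\le O\Big(\frac1{\lambda n}\Big)+2\eta\,\mathbb E\|\hat w-w^*\|\le O\Big(\frac1{\lambda n}\Big)+\frac12\mathbb E\Delta(\hat w)+\frac{4\eta^2}\lambda.$$
This proves the strongly convex bound. For the convex bound, take $\mathcal W=\mathbb B$ and $\lambda=n^{-1/2}+\eta$.

**Lower bounds.** Fix a unit vector $u$, and let $\delta=\frac14\max\{\eta,n^{-1/2}\}$. Consider the losses $w\mapsto-z\langle u,w\rangle$ with $z\in\{\pm1\}$. Let $z$ have mean $\pm\delta$ under $\mu_\pm$, and mean $0$ under $\mu_0$. For either sign, either type of adversary can bring the law of the observed sample within $1/4$ of $\mu_0^{\otimes n}$ in total variation.

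- If $\delta=n^{-1/2}/4$, no corruption is needed. This follows from Pinsker's inequality and $D_{KL}(\mu_\pm\|\mu_0)\le\delta^2$.
- If $\delta=\eta/4$, the oblivious adversary chooses $\mu_0$. The adaptive adversary applies a maximal coupling with $\mu_0$ to each point, unless this exceeds its budget. By Markov's inequality, that happens with probability at most $1/8$.

The two observed laws are then within $1/2$ of each other. So for one of the two signs, $\pm\langle u,\hat w\rangle\le0$ with probability at least $1/4$. On that event, the excess risk is at least $\delta$ in the convex problem and at least $\delta^2/(2\lambda)$ in the strongly convex problem. ∎

### C.7 Proof of Proposition 2

Put $\theta=\min\{1,d/n\}\ge\eta$. We use two instances.

In the first, every loss equals $-s\langle u,w\rangle$, where $\|u\|=1$ and $s=\min\{\lambda,1\}/2$. There is no corruption. The output is $(s/\lambda)u$, which has norm at most $1/2$. Its excess risk is at least $\min\{\lambda,1\}/4$.

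In the second, let $\eta'=\lfloor\eta n\rfloor/n\ge\eta/2$ and $a=\min\{1,\eta'/\lambda\}$. Use the penalties of Appendix C.3 with a single block of dimension $q=d$. Each clean loss is a penalty that contains every $v\in V$ independently with probability $p=\min\{1/2,d/(32n)\}\ge\theta/32$. Then $\min_{\mathbb B}\mathcal L=0$.

By (9) and Chebyshev's inequality, with probability at least $15/16$ some $v\in V$ appears in none of the $n$ penalties. The adversary replaces $\eta'n$ losses by $-\langle v,w\rangle$. The point $av$ minimizes $-\eta'\langle v,w\rangle+\frac\lambda2\|w\|^2$ on $\mathbb B$, and all the remaining penalties vanish there. It is therefore the output. Its population risk is at least
$$pa/2\gtrsim\theta\min\{1,\eta/\lambda\}.$$

If $\lambda\ge\sqrt{\eta\theta}$, the first instance gives excess risk $\gtrsim\sqrt{\eta\theta}$. Otherwise the second does. ∎
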